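# Boosting with Any Weak Learner is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves consistency and distribution-free risk bounds for boosting with the logistic loss when the weak hypotheses come from an arbitrary algorithm, run on resamples of a fixed size. The algorithm needs no bound on its VC dimension and need not approximately maximize the edge. It suffices that it has some chance of a nonzero edge whenever the labels carry any signal. The same theorem shows that boosting greedy CART trees is consistent for every distribution on $\mathbb R^d\times\{\pm1\}$. The booster is the usual one, except that its resampling weights have an arbitrarily small positive floor. Without the floor, the theorem is false.

The floor keeps the law of the learner's output within a constant factor of one fixed law. That law defines a seminorm, which replaces the largest edge throughout the analysis. In the separable case, the seminorm controls the training error directly. In the nonseparable case, it controls the predictable part of the iterates, and the remainder is a martingale paid for by the decrease in risk.

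## 1. Introduction

Boosting began as a statement about black boxes: an algorithm that is reliably a little better than chance can be made accurate by running it on filtered or resampled data (Schapire, 1990; Freund, 1995; Freund and Schapire, 1997). That statement concerns noiseless labels. With noise, the advantage over chance must tend to zero, and the natural goal is consistency, meaning convergence to the Bayes error.

The theory of consistency no longer treats the weak learner as a black box. The results of Bartlett and Traskin (2007) for the exponential loss and Telgarsky (2013) for the logistic loss make two demands on it. Its hypotheses must lie in a class of finite VC dimension, and each round must optimize over that class, exactly or up to a constant factor.

The second demand is severe. For halfspaces it is NP-hard to meet (Feldman et al., 2009). Greedy tree induction does not meet it, since a greedy split cannot see a pure interaction. Klusowski and Siegel (2023) and Ki and Guntuboyina (2026) both point to the gap between greedy and optimal trees as an open problem. For pretrained models used as few-shot weak learners (Manikandan et al., 2023), no optimization guarantee is available at all.

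### 1.1. Outline

The aim here is to remove both demands. Section 2 defines the learner as an arbitrary map from $s$ labeled examples and a random seed to a bounded function. The only assumption needed for consistency is that the span of its outputs reaches the Bayes logistic risk. This holds for every learner that is weak in a purely qualitative sense, and it holds for CART under every distribution.

Section 3 states the consistency theorem, which covers fixed learning rates and unconstrained line search. Sections 4 and 5 treat the separable and nonseparable cases. Section 5 also gives a polynomial oracle inequality valid for all learners and distributions, and a counterexample for resampling without a floor. Longer proofs are in the appendices.

The results have three limitations. The resample size $s$ is arbitrary but fixed, so resamples as large as the data set are not covered. The exponent in the oracle inequality is exponentially small in $s$. Finally, convergence is in expectation rather than almost sure.

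### 1.2. Related Work

The closest work is that of Telgarsky (2013). The stopping time $m^a$, the selection of an iterate by training error, the division into two cases, and the use of curvature to tame line search all come from there. Zhang and Yu (2005) allow the optimization in each round to have an additive error, which must vanish, and they restrict the step sizes.

Agnostic boosters (Kalai and Kanade, 2009; Feldman, 2010) do treat the learner as a black box, and they also show it randomly flipped labels. They assume a quantitative guarantee relating its edge to the best edge in a class, and they add operations that shrink or clip the current predictor. Neither is used here.

Randomized weak learners with a known structure have been analyzed over finite dictionaries by Lu and Mazumder (2020) and Ustimenko et al. (2023). Dombry and Duchamps (2024) study softmax trees with a vanishing learning rate. The kernel of a random hypothesis appears in this line of work, and the comparators below are of the kind used by Rahimi and Recht (2008).

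The recursion in Lemma 8 is that of DeVore and Temlyakov (1996), which builds on Jones (1987); Mukherjee et al. (2013) use a version of it for AdaBoost. The new step is to run it on the predictable part of the iterates, in a seminorm defined by the learner. The generalization bound is a compression argument, as in Freund (1995). The slow rotation in the counterexample is a standard device for making greedy algorithms and products of projections diverge (Livshitz and Temlyakov, 2001; Kopecká and Müller, 2014).

## 2. Notation and Algorithm

Let $\mathcal X$ have a countably generated $\sigma$-algebra. Let $\mu$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mu^{\mathcal X}$. Put $\ell(z)=\ln(1+e^z)$ and

$$\mathcal L(f)=\int\ell(-yf(x))\,d\mu,\qquad \mathcal R(f)=\mu\big(\operatorname{sign}f(x)\ne y\big),$$

with $\operatorname{sign}0=+1$. The infima over measurable $f$ are $\mathcal L_\star$ and $\mathcal R_\star$. Hats denote the same quantities for an i.i.d. sample $(x_i,y_i)_{i=1}^m$, where $m\ge2$. The function $f$ clipped to $[-\ln m,\ln m]$ is written $[f]$.

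A *learner* receives an input $\theta$, consisting of $s$ labeled points and an independent random seed. It returns $h_\theta:\mathcal X\to[-1,1]$, with $h_\theta(x)$ jointly measurable. It is *binary* if its values lie in $\{\pm1\}$.

Let $\pi$ be the law of $\theta$ when the points are drawn i.i.d. from $\mu^{\mathcal X}$ and the labels are fair coin flips. Let $\hat\pi$ be the same law with the points drawn from the sample. For a bounded measurable function $c$, with supremum norm $\|c\|$, define

$$f_c=\int c(\theta)h_\theta\,d\pi,\qquad \hat f_c=\int c(\theta)h_\theta\,d\hat\pi,\qquad \bar{\mathcal L}=\inf_c\mathcal L(f_c).$$

Thus $\bar{\mathcal L}$ is the best logistic risk in the span of the learner's outputs.

**Definition 1.** A learner is *weak for $\mu$* if the following holds for every distribution $\nu$ that has a bounded density with respect to $\mu$ and Bayes error below $1/2$. Given $s$ i.i.d. examples from $\nu$, with positive probability it returns $h$ with $\int yh(x)\,d\nu\ne0$.

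Neither the edge nor the probability is required to have a lower bound.

By *CART* is meant the usual greedy algorithm (Breiman et al., 1984). It takes an axis-aligned split minimizing the weighted Gini impurity, with the threshold midway between consecutive values and ties broken arbitrarily. It stops at pure nodes, at nodes with no split, and at a depth limit. Leaves are labeled by majority.

**Proposition 2.** *The equality $\bar{\mathcal L}=\mathcal L_\star$ holds in each of the following cases.*

1. *The learner is weak for $\mu$.*
2. *$\mathcal X=\mathbb R^d$, $\mu$ is arbitrary, and the learner is CART with depth limit at least $2d$ and $s\ge s_0(d)$, where $s_0(d)$ depends only on $d$.*

### 2.1. Algorithm

> **Algorithm 1.** The parameters are a floor $\beta>0$ and an exponent $a\in(0,1)$. Set $T=\lceil m^a\rceil$ and $F_0=0$. For $t=1,\dots,T$:
>
> 1. Put $w_i=\ell'(-y_iF_{t-1}(x_i))$. Give weight $w_i+\beta$ to $(x_i,y_i)$ and weight $\beta$ to $(x_i,-y_i)$.
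> 2. Draw $s$ examples independently in proportion to these weights. Run the learner with a fresh seed to obtain $h_t$.
> 3. Compute the edge $e_t=\frac1m\sum_iw_iy_ih_t(x_i)$ and choose a step.
>    - **Option 1:** $\alpha_t=\eta e_t$, for a learning rate $\eta\in(0,4]$.
>    - **Option 2** (binary learners): $\alpha_t$ minimizes $\widehat{\mathcal L}(F_{t-1}+\alpha h_t)$ over $\alpha\in\mathbb R$. If there is no minimizer, $\alpha_t=4e_t$.
> 4. Set $F_t=F_{t-1}+\alpha_th_t$.
>
> Return the iterate $\hat F$ with the least training error among $F_{\lfloor T/2\rfloor},\dots,F_T$.

Setting $\beta=0$ gives ordinary logistic boosting by resampling.

Under Option 2, put $\eta=4$. Since $\ell''\le1/4$, both options satisfy

$$\widehat{\mathcal L}(F_{t-1})-\widehat{\mathcal L}(F_t)\ge\eta e_t^2/2. \tag{1}$$

Every weight lies in $[\beta,\beta+1]$. Hence, given the past, the learner's input has a density with respect to $\hat\pi$ lying in $[1/\Lambda,\Lambda]$, where

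$$\Lambda=(1+1/\beta)^s.$$

## 3. Consistency Statement and Analysis Sketch

For $r\in\mathbb R^m$, write $\langle r,f\rangle=\frac1m\sum_ir(i)f(x_i)$. The norms $\|f\|_1$ and $\|f\|_2$ are also taken over the sample. The residual after round $t$ is $r_t(i)=y_i\ell'(-y_iF_t(x_i))$, so $|r_t(i)|\le1$ and $e_{t+1}=\langle r_t,h_{t+1}\rangle$.

Earlier analyses measure a residual by its largest edge. Here it is measured by its typical edge against the learner trained on random labels:

$$N(r)^2=\int\langle r,h_\theta\rangle^2\,d\hat\pi(\theta).$$

Let $G_t^2$ be the expectation of $e_{t+1}^2$ given the sample and the first $t$ rounds. The lower bound on the density and the Cauchy–Schwarz inequality give

$$N(r_t)\le\sqrt\Lambda\,G_t,\qquad |\langle r,\hat f_c\rangle|\le\|c\|\,N(r). \tag{2}$$

By (1), $G_t$ is small in most rounds, so the residual decorrelates from every fixed comparator. This settles the separable case. With noise, the residual must also decorrelate from the iterate $F_t$ itself, and that is where the upper bound on the density is used.

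**Theorem 3.** *Let $\mu$ and a learner satisfy $\bar{\mathcal L}=\mathcal L_\star$. Fix any $\beta>0$, any $a\in(0,1)$, and either step option. Then $\mathbb E\,\mathcal R(\hat F)\to\mathcal R_\star$ as $m\to\infty$.*

By Proposition 2, the theorem applies to every learner that is weak for $\mu$, and to CART under every distribution.

Both cases use the following deviation bounds. Let $\mathcal G$ consist of all combinations $\sum_{t\le T}\lambda_th_{\theta_t}$, where $\theta_t$ uses the seed of round $t$ and any $s$ sample points with any labels. This class contains every iterate and every line searched by the algorithm.

**Lemma 4.** *There is an absolute constant $C$ such that the following hold with $\delta_m=C\sqrt{sT\ln(m)/m}$.*

1. *For each $c$, $\mathbb E\|\hat f_c-f_c\|_1\le4\|c\|s/\sqrt m$. Hence $\mathbb E\,\widehat{\mathcal L}(\hat f_c)\le\mathcal L(f_c)+4\|c\|s/\sqrt m$.*
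2. *There is a random variable $D\ge0$ with $\mathbb ED\le\delta_m$ such that every $F\in\mathcal G$ satisfies*
$$|\mathcal R(F)-\widehat{\mathcal R}(F)|\le2D,\qquad \mathcal L([F])\le\widehat{\mathcal L}(F)+2D\ln m+1/m.$$

## 4. The Separable Case ($\mathcal R_\star=0$)

The next bound is always valid, and it is useful when $\mathcal L(f_c)$ can be made small.

**Theorem 5.** *For every learner, every $\mu$, either step option, and every $c$,*

$$\mathbb E\,\mathcal R(\hat F)\le4\mathcal L(f_c)+4\|c\|\sqrt{\frac{\Lambda}{\eta T}}+\frac{16\|c\|s}{\sqrt m}+2\delta_m.$$

*Proof.* An example misclassified by $F_t$ has weight $|r_t(i)|\ge1/2$. The tangent to $\ell$ at zero gives $(1-z)_+\le2\ell(-z)$. Therefore

$$\langle r_t,\hat f_c\rangle\ge\frac1m\sum_i|r_t(i)|-\frac1m\sum_i\big(1-y_i\hat f_c(x_i)\big)_+\ge\tfrac12\widehat{\mathcal R}(F_t)-2\widehat{\mathcal L}(\hat f_c).$$

By (2), $\widehat{\mathcal R}(F_t)\le4\widehat{\mathcal L}(\hat f_c)+2\|c\|\sqrt\Lambda\,G_t$. By (1), some $t$ with $\lfloor T/2\rfloor\le t<T$ has $\mathbb EG_t^2\le4/(\eta T)$. Now use $\widehat{\mathcal R}(\hat F)\le\widehat{\mathcal R}(F_t)$ and Lemma 4. ∎

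## 5. The Nonseparable Case ($\mathcal R_\star>0$)

The guarantee in this case is for the logistic risk. It assumes nothing about the quality of the learner.

**Theorem 6.** *Let the learner and $\mu$ be arbitrary.*

1. *Under Option 1, for every $B>0$ and every $c$ with $\|c\|\le B$,*
$$\mathbb E\,\mathcal L([F_T])\le\mathcal L(f_c)+\sqrt{2\eta}+\Big(\frac{2\Lambda B^2}{\eta T}\Big)^{\frac1{4\Lambda+2}}+\frac{4Bs}{\sqrt m}+2\delta_m\ln m+\frac1m .$$
2. *Under Option 1 with fixed $\eta$, or under Option 2 with $\mathcal R_\star>0$,*
$$\limsup_{m\to\infty}\mathbb E\,\mathcal L([F_T])\le\bar{\mathcal L}.$$

With $\eta=T^{-1/2}$, the first part gives a polynomial rate whose exponent depends only on $s$, $\beta$ and $a$.

### 5.1. The Role of the Floor

Vanishing edges do not by themselves imply a small excess risk. To see why, consider minimizing $\|v\|^2$ in a Hilbert space, starting from a unit vector. Perform $n$ line searches along directions that rotate slowly through a right angle. Each lowers the objective by $O(1/n^2)$, and together they carry $v$ onto an orthogonal axis at total cost $O(1/n)$. Repeating this with growing $n$ sends $v$ weakly to zero while its norm stays near one.

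The construction requires that old directions are not offered again. Without a floor, a learner can arrange this by tying each direction to an example whose weight later vanishes.

**Proposition 7.** *For every $a\in(0,1)$ and $\eta\in(0,4]$, there are a distribution $\mu$ and a learner with $s=1$ that is weak for $\mu$, such that Algorithm 1 with $\beta=0$ and Option 1 satisfies*

$$\limsup_{m\to\infty}\mathbb E\,\mathcal R(\hat F)\ge\mathcal R_\star+1/1600.$$

By Theorem 3, any $\beta>0$ makes the same learner consistent on the same distribution.

### 5.2. Drift and Noise

The seminorm $N$ gives no useful bound on the edge of a single hypothesis. It does control the conditional mean of each step. The rest of the step is a martingale increment, whose variance is bounded by the expected decrease in risk. Write $\mathbb E'$ for expectation given the sample.

**Lemma 8.** *Suppose the steps satisfy (1) and $|\alpha_t|\le\kappa|e_t|$. Let $0\le u<v\le T$, and put $\Gamma=\mathbb E'[\widehat{\mathcal L}(F_u)-\widehat{\mathcal L}(F_v)]$. Let $c$ be fixed, let $c'$ depend on the first $u$ rounds, and suppose $\|c\|+\|c'\|\le B$ for a constant $B>0$. Then*

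$$\mathbb E'\widehat{\mathcal L}(F_v)\le\widehat{\mathcal L}(\hat f_c)+\mathbb E'\|F_u-\hat f_{c'}\|_1+\kappa\sqrt{\frac{2\Gamma}{\eta}}+\Big(\frac{2\Lambda B^2}{\eta(v-u)}\Big)^{\frac1{2+4\kappa\Lambda/\eta}}.$$

### 5.3. Proof Sketch of Theorem 6

The first part is Lemma 8 with $u=0$. For the second, the steps are not small, so the martingale need not be small over the whole run. It is small over any window in which the risk barely decreases, and one of several consecutive windows has this property. The hypotheses chosen before that window are bounded in number, so they can be approximated by some $\hat f_{c'}$. Under line search, a positive Bayes error forces curvature, which supplies $\kappa$.

## References

- P. Bartlett and M. Traskin. AdaBoost is consistent. *JMLR*, 2007.
- L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.
- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.
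- L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- C. Dombry and J.-J. Duchamps. A large sample theory for infinitesimal gradient boosting. *Bernoulli*, 2024.
- V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.
- V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 2009.
- Y. Freund. Boosting a weak learning algorithm by majority. *Inform. and Comput.*, 1995.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- L. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 1987.
- A. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.
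- D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.
- J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 2014.
- E. Livshitz and V. Temlyakov. On the convergence of weak greedy algorithms. *Proc. Steklov Inst. Math.*, 2001.
- H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.*, 2020.
- H. Manikandan, Y. Jiang, and J. Z. Kolter. Language models are weak learners. *NeurIPS*, 2023.
- I. Mukherjee, C. Rudin, and R. Schapire. The rate of convergence of AdaBoost. *JMLR*, 2013.
- A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NIPS*, 2008.
- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- M. Telgarsky. Boosting with the logistic loss is consistent. *COLT*, 2013.
- A. Ustimenko, A. Beliakov, and L. Prokhorenkova. Gradient boosting performs Gaussian process inference. *ICLR*, 2023.
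- T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 2004.
- T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Ann. Statist.*, 2005.

## Appendix A. The Span of a Learner

Let $\mathcal V$ be the closure of $\{f_c\}$ in $L^2=L^2(\mu^{\mathcal X})$. Since $\ell$ is Lipschitz, $\bar{\mathcal L}=\inf_{\mathcal V}\mathcal L$.

**Lemma 9.** *For each $\epsilon>0$ there are finitely many disjoint sets $\Theta_j$, each of positive $\pi$-measure and together of measure at least $1-\epsilon$, with the following property. If $c_j=\mathbf 1_{\Theta_j}/\pi(\Theta_j)$, then $\|h_\theta-f_{c_j}\|_{L^2}\le\epsilon$ for all $\theta\in\Theta_j$. In particular, $h_\theta\in\mathcal V$ for $\pi$-almost every $\theta$.*

*Proof.* The space $L^2$ is separable, so countably many closed balls of diameter $\epsilon$ cover it. Group the inputs by the first ball containing $h_\theta$, and keep finitely many groups of positive measure and total measure at least $1-\epsilon$. Each average $f_{c_j}$ lies in the corresponding ball, by convexity. ∎

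**Proof of Proposition 2, part 1.** For $\lambda>0$, let $f_\lambda$ minimize $\mathcal L(f)+\frac\lambda2\|f\|_{L^2}^2$ over $\mathcal V$, and put $w_\lambda=\ell'(-yf_\lambda)$. Optimality gives

$$\int w_\lambda\,y\,g\,d\mu=\lambda\langle f_\lambda,g\rangle_{L^2}\qquad(g\in\mathcal V). \tag{3}$$

Comparison with $f=0$ gives $\lambda\|f_\lambda\|_{L^2}\le\sqrt{2\lambda}$. Along some sequence $\lambda\to0$, the functions $w_\lambda$ converge weakly in $L^2(\mu)$ to some $w$ with $0\le w\le1$. By (3), $\int wyg\,d\mu=0$ for every $g\in\mathcal V$.

This identity extends to all bounded measurable $g$. That is clear if $w=0$. Otherwise, normalize $w\,d\mu$ to a distribution $\nu$. The law of an input drawn from $\nu$ is absolutely continuous with respect to $\pi$. By Lemma 9, the output almost surely lies in $\mathcal V$, and so has zero edge. Since the learner is weak, $\nu$ has Bayes error $1/2$. Thus $\mathbb E_\nu[y\mid x]=0$, as claimed.

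For bounded $g$, convexity and (3) now give

$$\mathcal L(f_\lambda)-\mathcal L(g)\le\int w_\lambda y(g-f_\lambda)\,d\mu\le\int w_\lambda yg\,d\mu\to0.$$

Bounded functions approach $\mathcal L_\star$, by clipping. ∎

**Proof of Proposition 2, part 2.** Write $P=\mu^{\mathcal X}$, and put $n_0=2d\,4^d$, $n_1=2n_0^2+1$ and $s_0=n_0+2dn_1$.

Fix a bounded box $Q$ with $P(Q)>0$, and fix $\epsilon>0$. It will be shown that, with positive $\pi$-probability, CART returns $1-2\cdot\mathbf 1_{Q'}$ with $P(Q\triangle Q')\le4d\epsilon$. It also returns the constant $1$ with positive probability. By Lemma 9, $\mathcal V$ then contains the indicator of every bounded box, so $\mathcal V=L^2$.

*Faces.* Let $\phi_1,\dots,\phi_{2d}$ be the coordinates and their negatives, and let $b_i$ be the essential supremum of $\phi_i$ on $Q$. Put $H_i=\{\phi_i\le b_i\}$ if $P(Q\cap\{\phi_i=b_i\})>0$, and $H_i=\{\phi_i<b_i\}$ otherwise. Then $Q=\bigcap_iH_i$ up to a null set. For a set $J$ of faces, write $Q_J=\bigcap_{i\in J}H_i$.

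*The input.* For each pair $(J,i)$ with $P(Q_J\setminus H_i)>0$, take a *witness* $x_{J,i}\in Q_J\setminus H_i$, labeled $+1$, such that

$$P\big((Q_J\setminus H_i)\cap\{\phi_i<\phi_i(x_{J,i})\}\big)\le\epsilon. \tag{4}$$

There are at most $n_0$ witnesses. Divide the other points into $2d$ groups of size at least $n_1$, all labeled $-1$. Each member $x$ of group $i$ must lie in $\bigcap_jH_j$ and satisfy

$$\phi_i(x)\ge\phi_i(x')\text{ for every witness }x'\in H_i,\qquad P\big(H_i\cap\{\phi_i>\phi_i(x)\}\big)\le\epsilon. \tag{5}$$

Condition (4) selects a lower quantile, so it has positive probability. Given the witnesses, (5) holds when $\phi_i(x)=b_i$ if $H_i$ is closed, and when $\phi_i(x)$ is close enough to $b_i$ if $H_i$ is open. The whole configuration therefore has positive probability.

*The splits.* Consider a node containing all $n$ negative points and $u\ge1$ witnesses. Minimizing Gini impurity is the same as maximizing the score

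$$\sum_{\text{children}}\frac{(\text{number of positives})^2}{\text{size}}.$$

Call a split *clean* if it cuts off exactly the node's witnesses outside some $H_i$. A clean split exists, and its score is at least the number of witnesses cut off, hence at least $1$.

Every optimal split is clean. Indeed, a child of size at least $n_1$ contributes less than $1/2$, and at least one child is that large. So the other child of an optimal split has fewer than $n_1$ points and contains $v\ge1$ witnesses. This small child consists of the points where some $\phi_i$ exceeds the threshold. It misses a member of group $i$, so by (5) all its witnesses lie outside $H_i$.

If the small child contained a negative point, the score would be below $v^2/(v+1)+1/2\le v$, and the clean split along face $i$ would be better. So the small child is pure, and the score is $u-pn/(n+p)$ with $p=u-v$. This is strictly increasing in $v$, so the split is clean.

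*The output.* Each clean split produces a positive leaf, and no face is used twice. After at most $2d$ splits, the remaining node is a negative leaf $Q'$.

Suppose face $i$ is cut after the faces in $J$, and let $H_i'$ be the halfspace retained. By (5), $P(H_i\setminus H_i')\le\epsilon$. Either $Q_J\setminus H_i$ is null or this split cuts off $x_{J,i}$, so (4) gives $P((Q_J\cap H_i')\setminus H_i)\le\epsilon$.

For the final set $J$ of faces, these bounds give $P(Q'\triangle Q_J)\le4d\epsilon$. No witness lies in this $Q_J$, so every $Q_J\setminus H_i$ is null. Thus $Q_J=Q$ up to a null set. ∎

## Appendix B. Deviation Bounds

**Proof of Lemma 4, part 1.** The bound is trivial unless $s\le\sqrt m/2$, so assume this. By symmetry, it suffices to consider the point $x_1$.

The value $\hat f_c(x_1)$ is an average, over $m^s$ index tuples, of terms bounded by $\|c\|$. At most a fraction $s^2/m$ of the tuples repeat an index or contain the index $1$. Given $x_1$, the average over the other tuples is a U-statistic with mean $f_c(x_1)$. A U-statistic of order $s$ on $n$ points has variance at most $s/n$ times that of its kernel (Hoeffding, 1948). Hence

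$$\mathbb E|\hat f_c(x_1)-f_c(x_1)|\le\frac{2\|c\|s^2}{m}+\|c\|\sqrt{\frac{s}{m-1}}\le\frac{4\|c\|s}{\sqrt m}.$$

The second assertion follows because $\ell$ is $1$-Lipschitz. ∎

**Proof of Lemma 4, part 2.** Let $D$ be the supremum of $|\hat\mu(E)-\mu(E)|$ over the events $E=\{y=y_0,\ F(x)\ge z\}$ with $y_0=\pm1$, $F\in\mathcal G$ and $z\in\mathbb R$. By negation and monotone limits, $D$ also bounds the deviation when $[z,\infty)$ is replaced by any half-line.

Assume $sT\le m/2$, since otherwise the bound on $\mathbb ED$ is trivial. Condition on the seeds. There are at most $(2m)^{sT}$ choices of indices and labels for $\theta_1,\dots,\theta_T$. Fix one choice and condition on the examples it names. The other $n\ge m/2$ examples remain i.i.d., and the events above cut out at most $2(n+1)^{T+1}$ subsets of them.

The VC inequality says that, for a class cutting out at most $S$ subsets of $n$ points, the uniform deviation exceeds $\epsilon$ with probability at most $8Se^{-n\epsilon^2/32}$ (Devroye et al., 1996, Theorem 12.5). Therefore

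$$\Pr\big(D>\epsilon+sT/m\big)\le16\,(2m)^{sT}(m+1)^{T+1}e^{-m\epsilon^2/64}.$$

Integration gives $\mathbb ED\le\delta_m$.

The misclassification event is a disjoint union of two events of the above kind, which gives the bound on $\mathcal R$. For each label, the clipped loss is a monotone function of $F(x)$. It equals $\ell(-\ln m)$ plus a mixture of half-line indicators of total weight $\ln m$. Thus $\mathcal L([F])\le\widehat{\mathcal L}([F])+2D\ln m$. Finally, clipping raises each loss by at most $\ell(-\ln m)\le1/m$. ∎

## Appendix C. Deferred Material from Section 5

### C.1. Proof of Lemma 8

Let $d_i$ be the conditional mean of $\alpha_{i+1}h_{i+1}$ given the sample and the first $i$ rounds. For $u\le t\le v$, write

$$F_t=F_u+\sum_{i=u}^{t-1}d_i+M_t,$$

so that $M_t$ is a martingale. Put $g_t=(\mathbb E'G_t^2)^{1/2}$. Orthogonality of the increments and (1) give

$$\mathbb E'\|M_t\|_2^2\le\kappa^2\sum_{i=u}^{v-1}g_i^2\le2\kappa^2\Gamma/\eta.$$

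The Cauchy–Schwarz inequality and the upper bound on the density give $|\langle r,d_i\rangle|\le\kappa G_i\sqrt\Lambda\,N(r)$, simultaneously for every vector $r$. This may therefore be applied to a later residual. With (2), it yields

$$|\langle r_t,d_i\rangle|\le\kappa\Lambda\,G_iG_t.$$

Define

$$\zeta=\mathbb E'\|F_u-\hat f_{c'}\|_1+\kappa\sqrt{2\Gamma/\eta},\qquad \Delta_t=\mathbb E'\widehat{\mathcal L}(F_t)-\widehat{\mathcal L}(\hat f_c)-\zeta,\qquad S_t=\sqrt\Lambda B+\kappa\Lambda\sum_{i=u}^{t-1}g_i .$$

The sequence $\Delta_t$ is nonincreasing and at most $1$. Assume $\Delta_v>0$, since otherwise there is nothing to prove. By convexity,

$$\widehat{\mathcal L}(F_t)-\widehat{\mathcal L}(\hat f_c)\le\langle r_t,\hat f_c-F_t\rangle=\langle r_t,\hat f_{c-c'}\rangle+\langle r_t,\hat f_{c'}-F_u\rangle-\sum_{i=u}^{t-1}\langle r_t,d_i\rangle-\langle r_t,M_t\rangle .$$

Take expectations, using (2), $|r_t|\le1$ and $\mathbb E'[G_iG_t]\le g_ig_t$. This gives $\Delta_t\le g_tS_t$ for $u\le t<v$.

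Put $\rho=\eta/(2\kappa\Lambda)$. By (1) and the inequality $1-\rho z\le(1+z)^{-\rho}$ for $z\ge0$,

$$\Delta_{t+1}\le\Delta_t-\frac{\eta g_t^2}{2}\le\Delta_t\Big(1-\rho\,\frac{S_{t+1}-S_t}{S_t}\Big)\le\Delta_t\Big(\frac{S_t}{S_{t+1}}\Big)^{\rho}.$$

Hence $\Delta_tS_t^\rho\le S_u^\rho$, and so $g_t\ge\Delta_t/S_t\ge\Delta_v^{1+1/\rho}/S_u$. Summing (1) over the window gives

$$(v-u)\,\frac{\eta\,\Delta_v^{2+2/\rho}}{2\Lambda B^2}\le1,$$

which is the claim. ∎

### C.2. Proof of Theorem 6

For part 1, apply Lemma 8 with $\kappa=\eta$, $u=0$, $v=T$ and $c'=0$, noting that $\Gamma\le1$. Then apply Lemma 4.

For part 2, since $\delta_m\ln m\to0$, it suffices to show that $\limsup_m\mathbb E\,\widehat{\mathcal L}(F_T)\le\bar{\mathcal L}$.

*Steps bounded by $\kappa|e_t|$.* First suppose that (1) holds and $|\alpha_t|\le\kappa|e_t|$, with $\eta$ and $\kappa$ independent of $m$. This covers Option 1. Fix $\epsilon>0$, a function $c$ with $\mathcal L(f_c)\le\bar{\mathcal L}+\epsilon$, and an integer $n$ with $\kappa\sqrt{2/(\eta n)}\le\epsilon$.

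Consider a fixed number $u$ of rounds. Apply Lemma 9 with a tolerance $\epsilon'$ satisfying $2\kappa\Lambda u\epsilon'\le\epsilon/n$. Let $c^\theta=c_j$ for $\theta\in\Theta_j$, and let $c^\theta=0$ for all other $\theta$. With $\theta_t$ the input in round $t$, put $c'=\sum_{t\le u}\alpha_tc^{\theta_t}$. Since $|\alpha_t|\le\kappa$, the norm $\|c'\|$ is bounded by a constant independent of $m$. The upper bound on the density gives

$$A_u:=\mathbb E'\|F_u-\hat f_{c'}\|_1\le\kappa\Lambda u\int\|h_\theta-\hat f_{c^\theta}\|_1\,d\hat\pi(\theta).$$

Take the expectation of this integral over the sample. There are finitely many $c_j$, so by Lemma 4, replacing $\hat f_{c^\theta}$ by $f_{c^\theta}$ changes it by $o(1)$. With probability $1-o(1)$, the $s$ indices in $\theta$ and the index of the evaluation point are distinct. In that case the input and the evaluation point have law $\pi\times\mu^{\mathcal X}$. By Lemma 9, the expectation is at most $2\epsilon'+o(1)$. Thus $\limsup_m\mathbb EA_u\le\epsilon/n$.

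Now define $0=u_0<u_1<\dots<u_n$ recursively. Given $u_k$ and its function $c'$, take $u_{k+1}$ so large that the last term of Lemma 8 is at most $\epsilon$ for the window $[u_k,u_{k+1}]$. These times do not depend on $m$, so $T\ge u_n$ for large $m$.

For each sample, one of the $n$ windows has $\Gamma\le1/n$. Lemma 8 and the monotonicity of $\widehat{\mathcal L}(F_t)$ then give

$$\mathbb E'\widehat{\mathcal L}(F_T)\le\widehat{\mathcal L}(\hat f_c)+\sum_{k<n}A_{u_k}+2\epsilon.$$

By Lemma 4, $\limsup_m\mathbb E\,\widehat{\mathcal L}(F_T)\le\bar{\mathcal L}+4\epsilon$.

*Line search.* Suppose $\mathcal R_\star>0$, and put $\kappa=4/(\mathcal R_\star\,\ell''(3/\mathcal R_\star))$, so that $\kappa\ge4$. Restricting the line search to $|\alpha|\le\kappa|e_t|$ preserves (1), so the preceding argument applies to the restricted algorithm. It remains to show that the restriction is inactive on the event $D\le\mathcal R_\star/4$, whose probability tends to one.

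On this event, every $F\in\mathcal G$ misclassifies at least a fraction $\mathcal R_\star/2$ of the sample. If $\widehat{\mathcal L}(F)\le\ln2$, then at most a fraction $\mathcal R_\star/4$ has $y_iF(x_i)<-3/\mathcal R_\star$. So at least a fraction $\mathcal R_\star/4$ has $|F(x_i)|\le3/\mathcal R_\star$, and

$$\frac1m\sum_i\ell''(F(x_i))\ge\frac1\kappa .$$

Since $h_t$ is binary, the function $\alpha\mapsto\widehat{\mathcal L}(F_{t-1}+\alpha h_t)$ has second derivative at least $1/\kappa$ wherever its value is at most $\ln2$. Its derivative at zero is $-e_t$. Its minimizer therefore exists and has absolute value at most $\kappa|e_t|$.

The two algorithms thus agree with probability tending to one. Both always have $\widehat{\mathcal L}(F_T)\le\ln2$, and the result follows. ∎

### C.3. Proof of Proposition 7

**The distribution.** Half of the mass lies on $\mathcal X_0=\{-1,0,1\}^{\mathbb N}$. There the coordinates $\xi_1,\xi_2,\dots$ are independent, and each takes each of the values $\pm1$ with probability $1/200$. The label is independently $+1$ with probability $1/4$. The remaining mass lies on isolated points $\tau_k$ and $\sigma_k$ for $k\ge1$, each with mass $2^{-k-2}$ and label $+1$.

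The logistic risk conditional on $\mathcal X_0$ is $L_0(F)=\mathbb E\,\psi(F)$, where $\psi(z)=\frac14\ell(-z)+\frac34\ell(z)$. The function $\psi$ is $1$-Lipschitz, with $\psi''>0$, $\psi(z)\ge|z|/4$ and $\psi(-\ln3)<0.57$. In any finite-dimensional space of functions of finitely many coordinates, the sublevel sets of $L_0$ are compact and $L_0$ is strongly convex on them.

**Rotating subspaces.** Put $\xi_0=1$ and $C_0=\{0\}$. For $j\ge1$, let $C_j$ be the space of functions of $\xi_1,\dots,\xi_{j-1}$. *Phase* $j\ge0$ consists of the spaces

$$C_j+\operatorname{span}\{\xi_{j+1}\cos\vartheta+\xi_j\sin\vartheta\},$$

as $\vartheta$ goes from zero to a right angle in $n_j$ equal increments. List the spaces of all phases in order as $U_0,U_1,\dots$, and define

$$K_k=\{F\in U_0+\dots+U_k:L_0(F)\le1\},\qquad \operatorname{gap}_k(F)=L_0(F)-\min_{F+U_k}L_0 .$$

The set $K_k$ is compact, and the gaps are continuous on it. Suppose $F\in K_k$ has $\operatorname{gap}_k(F)=0$. There are two cases.

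- Suppose $U_k$ and $U_{k+1}$ both belong to phase $j$. The gradient of $L_0$ at $F$ vanishes on $U_k$, so its restriction to $U_{k+1}$ has norm $O(1/n_j)$. Strong convexity gives $\operatorname{gap}_{k+1}(F)\le q_j/n_j^2$, where $q_j$ depends only on $j$.
- Suppose $U_k$ ends phase $j$. Then $F=g+b\,\xi_{j+1}$, where $g\in U_k$ is independent of $\xi_{j+1}$. By Jensen's inequality, $g$ is a constant $b_0$. Also $\mathbb E\,\psi'(F)=0$. Every element of $U_{k+1}$ is independent of $F$, so $\operatorname{gap}_{k+1}(F)=0$.

In the second case, suppose also that $L_0(F)\ge0.66$. Then

$$0.66\le L_0(-\ln3+b\,\xi_{j+1})\le0.57+|b|/100,$$

so $|b|\ge9$. Meanwhile $0.99|b_0|/4\le L_0(F)\le1$, so $|b_0|<5$. Thus $F>0$ on a subset of $\mathcal X_0$ of conditional probability at least $1/200$. Call a function with this property *bad*. Badness is an open condition, and it implies $\mathcal R(F)\ge\mathcal R_\star+1/800$.

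Choose the $n_j$ so that $\sum_jq_j/n_j\le0.01$. By compactness, there are $\epsilon_k\in(0,0.005]$ and $\gamma_k>0$, with $\sum_k\gamma_k\le0.02$, such that every $F\in K_k$ with $\operatorname{gap}_k(F)\le\epsilon_k$ has the following properties.

- (i) $\operatorname{gap}_{k+1}(F)\le\gamma_k$.
- (ii) If $U_k$ ends a phase and $L_0(F)\ge0.66$, then $F$ is bad.

**The learner.** The seed selects at most one rule from a list, each rule having positive probability. A *free* rule returns its hypothesis on every input. A rule *triggered by* $\tau_k$ returns its hypothesis only when the input point is $\tau_k$. In all other cases the output is zero. Stage $k\ge1$ adds:

- (a) rules triggered by $\tau_k$, one for each element of a basis of $U_k$;
- (b) free rules for $\mathbf 1_{\tau_k}$, for $\mathbf 1_{\tau_k}+\frac12\mathbf 1_{\sigma_k}$, and for a basis of $C_j$, where $j$ is the phase of $U_k$.

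Basis elements are scaled into $[-1,1]$ and vanish off $\mathcal X_0$. The free hypotheses span the indicators of all cylinder sets and isolated points. If they all have zero edge under some $\nu$, then $\mathbb E_\nu[y\mid x]=0$. So the learner is weak for $\mu$.

The probabilities are chosen inductively below, with those of stage $k$ summing to at most $2^{-k}$. The *ideal process* is the algorithm run indefinitely with $\mu$ in place of the sample, using the rules added so far. Each hypothesis is supported either on $\mathcal X_0$ or off it, so $L_0(F_t)$ is nonincreasing. Adding rules leaves the process unchanged until a new rule is selected.

**Triggers switch off.** Let $A$ be the accumulated coefficient of $\mathbf 1_{\tau_k}+\frac12\mathbf 1_{\sigma_k}$. Then $F(\sigma_k)=A/2$ and $F(\tau_k)\ge A\ge0$. Each use of this rule raises $A$ by at least $\frac\eta4\mu(\sigma_k)e^{-A/2}$, and so raises $e^{A/2}$ by at least $z_k=\eta\mu(\sigma_k)/8$.

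After $n$ uses, the weight of $\tau_k$ is therefore at most $(1+z_kn)^{-2}$. The number of uses in $t$ rounds is binomial, and the mean weight under $\mu$ is always at least $1/8$. Hence $\tau_k$ is drawn in round $t$ with probability $O(t^{-2})$, uniformly over all rules added later.

**The induction.** Times $t_k$ are constructed with two properties.

1. With the first $k$ stages in place, the ideal process satisfies the following with probability at least $3/4+2^{-k-2}$:
$$\operatorname{gap}_k(F_{t_k})<\epsilon_k,\qquad L_0(F_{t_k})\ge\ln2-\sum_{i<k}\gamma_i. \tag{6}$$
2. Whatever rules are added later, the probability that any of $\tau_1,\dots,\tau_k$ is drawn after round $t_k$ is at most $2^{-k-6}$.

Both hold for $t_0=0$, since $\mathbb E\,\xi_1=0$.

Given stage $k$, add the rules (a) of stage $k+1$. Make them so rare that the chance of selecting one by round $t_k$ is at most $2^{-k-6}$. No hypothesis yet touches $\tau_{k+1}$, so in each round every basis element of $U_{k+1}$ is used with probability bounded below. By (1), the edges of these basis elements are almost surely square summable. Compactness then gives $\operatorname{gap}_{k+1}(F_t)\to0$ almost surely.

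Choose $t'\ge t_k$ such that $\operatorname{gap}_{k+1}(F_{t'})<\epsilon_{k+1}$ except with probability $2^{-k-6}$. Add the rules (b), so rare that the chance of selecting one by round $t'$ is at most $2^{-k-6}$. Since triggers switch off, some $t_{k+1}\ge t'$ has property 2.

Outside events of total probability $4\cdot2^{-k-6}$, all iterates after round $t_k$ lie, on $\mathcal X_0$, in the coset $F_{t_k}+U_{k+1}$. Within this coset $\operatorname{gap}_{k+1}$ does not increase. If (6) held at $t_k$, then by (i) the risk $L_0$ falls by at most $\gamma_k$. This proves property 1 for $k+1$.

**Finite samples.** Whenever $U_k$ ends a phase, pause the induction and consider the algorithm on $m$ examples, with the first $k$ stages of rules. It depends on the sample only through the empirical masses of finitely many labeled cells. The ratios of these masses to their true values tend to one in probability. This has three consequences.

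- The first $t_k$ rounds converge in law to those of the ideal process. There are finitely many outcome sequences, and their probabilities and iterates are continuous in the masses.
- Triggers switch off at the same rate, with constants tending to the ideal ones. So the bound in property 2 holds up to $o(1)$.
- The empirical risk conditional on $\mathcal X_0$ is within a factor $1\pm o(1)$ of $L_0$, uniformly on $U_0+\dots+U_k$.

If none of $\tau_1,\dots,\tau_k$ is drawn after round $t_k$, the later iterates stay in $F_{t_k}+U_k$ on $\mathcal X_0$, and their empirical risk there does not increase. By (6), for large $m$ and with probability at least $2/3$, every iterate after round $t_k$ lies in $K_k$ and has $\operatorname{gap}_k\le\epsilon_k$ and $L_0\ge0.66$. By (ii), all these iterates are bad.

Fix such a sample size $m_k\ge k$, large enough that $\lfloor T/2\rfloor\ge t_k$. Require all later rules to have total probability at most $1/(6m_k)$. Since $T\le m_k$, none of them is selected with probability at least $5/6$.

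For the completed learner, $\hat F$ is therefore bad with probability at least $1/2$ at each of the infinitely many sample sizes $m_k$. At these sizes, $\mathbb E\,\mathcal R(\hat F)\ge\mathcal R_\star+1/1600$. ∎

## Appendix D. Proof of Consistency

**Proof of Theorem 3.** Since $a<1$, both $\delta_m$ and $\delta_m\ln m$ tend to zero.

If $\mathcal R_\star=0$, then $\bar{\mathcal L}=\mathcal L_\star=0$. Theorem 5 gives $\limsup_m\mathbb E\,\mathcal R(\hat F)\le4\mathcal L(f_c)$ for every $c$, and the infimum of the right side is zero.

If $\mathcal R_\star>0$, then Theorem 6 gives $\mathbb E\,\mathcal L([F_T])\to\mathcal L_\star$. Every measurable $f$ satisfies the calibration inequality (Zhang, 2004)

$$\mathcal R(f)-\mathcal R_\star\le\sqrt{2(\mathcal L(f)-\mathcal L_\star)}.$$

Clipping preserves signs, so Jensen's inequality gives $\mathbb E\,\mathcal R(F_T)\to\mathcal R_\star$. Finally, $\widehat{\mathcal R}(\hat F)\le\widehat{\mathcal R}(F_T)$, and Lemma 4 yields

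$$\mathbb E\,\mathcal R(\hat F)\le\mathbb E\,\mathcal R(F_T)+4\delta_m\to\mathcal R_\star .\qquad∎$$
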